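# An adaptive method with memory with infinite R-order at simple roots of differentially algebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torkashvand's adaptive method with memory uses three function values per iteration, and its R-order tends to 8. No derivative-free method of that cost does better on all smooth functions. We construct one derivative-free method of the same cost that keeps R-order at least 8 at every simple root of a real $C^\infty$ function. Its R-order is infinite whenever the function is analytic and satisfies an algebraic differential equation, as all elementary functions do. The method is not told the differential equation or its coefficients. More generally, we bound its order from below by an explicit formula in terms of the algebraic relations among the derivatives at the root. The formula is optimal among derivative-free methods whose $n$th step eventually reduces the residual by a factor of at least $n$. It is optimal among all deterministic derivative-free methods when the relations occupy one finite block of consecutive derivatives. The results are local and asymptotic, and they assume exact arithmetic.

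**Keywords.** Nonlinear equations, Adaptive methods, Methods with memory, R-order of convergence, Efficiency index.

**2010 Mathematics Subject Classification.** 65H05, 41A25, 65B99, 12H05.

## 1. Introduction

A method with memory reuses old values of $f$ to approximate a simple root $\alpha$ of $f(x)=0$. The theory goes back to Traub [13]. With three evaluations per iteration, Lotfi et al. [10] obtained order 6 and Jaiswal [6] obtained order 7. Torkashvand [12] proposed the adaptive method

$$\begin{cases}\lambda_k=-\dfrac1{N_{3k}'(x_k)},\quad \gamma_k=-\dfrac{N''_{3k+1}(w_k)}{2N'_{3k+1}(w_k)},\quad \beta_k=\dfrac{N'''_{3k+2}(y_k)}6,\\[3mm] w_k=x_k+\lambda_kf(x_k),\quad y_k=x_k-\dfrac{f(x_k)}{f[x_k,w_k]+\gamma_kf(w_k)},\\[3mm] x_{k+1}=y_k-\dfrac{f(y_k)}{p_2'(y_k)+\beta_k(y_k-x_k)(y_k-w_k)}.\end{cases}\tag{1.1}$$

Here $p_2$ interpolates $f$ at $x_k,w_k,y_k$, and the $N_j$ interpolate all the available values. The main results of [12], Theorems 3.2 and 3.4, give the R-orders $7.53$, $7.94$, $7.993,\dots$ as the memory grows. The limit is 8, which corresponds to efficiency index $8^{1/3}=2$. The nonstationary method of Kogan, Sapir and Sapir [7] also has index 2.

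This value is a barrier in the worst case. Brent, Winograd and Wolfe [2] proved that a locally convergent method using only values of $f$ cannot guarantee an order above 2 per evaluation. Werschulz [14] obtained the bound $2^n$ for methods with memory that use $n$ Hermite data per iteration. Without memory, the bound $2^{n-1}$ conjectured by Kung and Traub [8] was recently proved by Colbrook [3].

These bounds leave room for special functions. It is classical that a method gains order when its error constant happens to vanish, and Babajee [1] exceeded the Kung–Traub bound with methods designed for quadratic equations. In this work we exceed index 2 with a single method on a class that contains all elementary functions with arbitrary real parameters.

Throughout, $f$ is real and $C^\infty$ near $\alpha$, and $f'(\alpha)\ne0$. The *R-order* of $\{x_n\}$ is the supremum of the $p>1$ such that $|x_n-\alpha|\le e^{-cp^n}$ for some $c>0$ and all large $n$. It is 1 if there is no such $p$, and infinite if the root is reached exactly.

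Let $S$ be a set of nonnegative integers containing 0. We say that $f$ *has pattern* $S$ if

$$f^{(s)}(\alpha)\ \text{ is algebraic over }\ \mathbb Q\big(\alpha,f'(\alpha),\dots,f^{(s-1)}(\alpha)\big)\quad\text{for every positive integer } s\notin S.$$

Every $f$ has the pattern $\{0,1,2,\dots\}$. For an infinite set $S=\{0=s_0<s_1<\cdots\}$, put

$$\Delta_j=s_{j+1}-s_j,\qquad \rho(S)=\sup\Big\{p>1:\ \sum_{j\ge0}\Delta_j\,p^{-j-1}>1\Big\}.\tag{1.2}$$

For a finite set $S$, put $\rho(S)=\infty$.

Our method, started near $\alpha$, has R-order at least $\rho(S)^3$ per three evaluations for every pattern $S$ of $f$. It uses no knowledge of $S$. The bound 8 for general $f$ agrees with the known order. The new results are the larger orders, their attainment by one method, and their optimality in the sense of Theorem 5.1.

Section 2 constructs methods with memory for a given list of relations. Section 3 removes the need to know the relations and proves the main theorem. Examples and comparisons are in Section 4, optimality is studied in Section 5, and Section 6 contains concluding remarks.

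## 2. A New Family of Methods with Memory

### 2.1. A safeguarded secant step

Choose $U=[\alpha-a,\alpha+a]$ on which $f'\neq0$, and let $g$ be the inverse of $f|_U$. Put

$$\Lambda=\max_U|f'|,\qquad \mu=\tfrac12\max_{f(U)}|g''|,\qquad c_s=\frac{g^{(s)}(0)}{s!},\qquad u_n=f(x_n).$$

Thus $c_0=\alpha$. All our methods stop if $u_n=0$. Otherwise, for $n\ge1$, they choose

$$x_{n+1}\in H_n=\big[\sigma_n-n|u_nu_{n-1}|,\ \sigma_n+n|u_nu_{n-1}|\big],\qquad \sigma_n=x_n-u_n\frac{x_n-x_{n-1}}{u_n-u_{n-1}}.\tag{2.1}$$

In the proofs we may assume that the method does not stop.

**Lemma 2.1.** *Let $\varepsilon=\min\{1,\,2\Lambda a,\,1/(4\Lambda(\mu+1))\}$. Let $x_0\ne x_1$ lie in $U$, with $|u_0|,|u_1|\le\varepsilon$. Then every sequence satisfying (2.1) stays in $U$, and for $n\ge1$,*

$$|u_n|\le\varepsilon2^{1-n},\qquad |u_{n+1}|\le\Lambda(\mu+n)|u_{n-1}u_n|\le\tfrac12|u_n|.\tag{2.2}$$

*Moreover, $\alpha\in H_n$ for $n\ge\mu$, and the length of $H_n$ tends to zero.*

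*Proof.* The remainder formula for linear interpolation of $g$ gives $|\sigma_n-\alpha|\le\mu|u_nu_{n-1}|$. By induction $|u_{n-1}|\le\varepsilon2^{2-n}$. Since $(\mu+n)2^{2-n}\le2(\mu+1)$, we get

$$|x_{n+1}-\alpha|\le(\mu+n)|u_{n-1}u_n|\le\frac{|u_n|}{2\Lambda}\le a.$$

Hence $x_{n+1}\in U$ and $|u_{n+1}|\le\Lambda|x_{n+1}-\alpha|$. All the assertions follow. □

### 2.2. Methods with a given model

A *model* $M$ consists of:

- integers $N,T\ge1$;
- integers $0=s_0<\dots<s_{d-1}<s_d=N$, where $s_0,\dots,s_{d-1}$ are called *free* indices and the other indices in $\{0,\dots,N-1\}$ are called *bound*;
- a polynomial $P_s\in\mathbb Z[z_0,\dots,z_s]$ for each bound index $s$.

There are countably many models. We again write $\Delta_j=s_{j+1}-s_j$, and we write $\partial_s$ for $\partial/\partial z_s$. The model *fits* $f$ if

$$P_s(c_0,\dots,c_s)=0\quad\text{and}\quad \partial_sP_s(c_0,\dots,c_s)\ne0\qquad\text{for every bound }s.$$

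At a step $n>N$, any model produces an estimate of $\alpha$ as follows. Put

$$t_i=u_{n-i},\qquad \delta=n|u_{n-N}|,\qquad W_i=\prod_{j=i}^{d-1}|t_j|^{\Delta_j},\qquad W_d=1.$$

Initialize $z=(z_0,\dots,z_{N-1})$ by inverse interpolation, so that $\sum_{s<N}z_st_i^s=x_{n-i}$ for $0\le i<N$. Let $\pi_s$ be the nearest-point projection onto the closed interval of radius $\delta$ about this initial value of $z_s$. Then perform the following sweep $T$ times, always using the newest entries of $z$:

$$\begin{cases}z_{s_i}\leftarrow\pi_{s_i}\Big(z_{s_i}-t_i^{-s_i}\Big(\displaystyle\sum_{s<N}z_st_i^s-x_{n-i}\Big)\Big),& i=d-1,d-2,\dots,0,\\[3mm] z_s\leftarrow\pi_s\Big(z_s-\dfrac{P_s(z)}{\partial_sP_s(z)}\Big),& s\text{ bound, in increasing order.}\end{cases}\tag{2.3}$$

An update with a zero denominator is omitted. Let $Z_n(M)$ be the final value of $z_0$, and define

$$r_n(M)=n\,(W_0+\delta^T),\qquad I_n(M)=[Z_n(M)-r_n(M),\ Z_n(M)+r_n(M)].\tag{2.4}$$

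The $z_s$ play the role of the self-accelerating parameters in (1.1). Computing $I_n(M)$ requires no new value of $f$. The number of arithmetic operations and comparisons is bounded in terms of $M$ alone.

**Lemma 2.2.** *If $M$ fits $f$, then along every sequence as in Lemma 2.1,*

$$Z_n(M)-\alpha=O(W_0+\delta^T).$$

*In particular, $\alpha\in I_n(M)$ for all large $n$.*

*Proof.* Let $n$ be large. All implied constants are independent of $n$. By (2.2), we have $\delta\to0$ and

$$|t_0|<\dots<|t_{N-1}|\le\delta/n,\qquad |t_{i-1}/t_i|=O(\delta)\quad(1\le i<N).$$

Let $q$ be the initial interpolating polynomial. By Rolle's theorem, each $(g-q)^{(s)}$ with $s<N$ has a zero in the smallest interval containing $0,t_0,\dots,t_{N-1}$. Also, $(g-q)^{(N)}=g^{(N)}$ is bounded. Repeated integration shows that the initial errors $e_s=z_s-c_s$ are $O(\delta/n)$. Thus $c_s$ lies in the interval defining $\pi_s$. Consequently the projections never increase $|e_s|$, and $|e_s|\le2\delta$ throughout.

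Give the index $s$ the weight $w_s=W_k$, where $s_k\le s<s_{k+1}$. These weights are nondecreasing in $s$. For $0\le i<d$, the ordering of the $|t_j|$ gives

$$\frac{W_k|t_i|^{s_k-s_i}}{W_i}=\begin{cases}\displaystyle\prod_{j=i}^{k-1}|t_i/t_j|^{\Delta_j}\le1,& i\le k\le d,\\[3mm] \displaystyle\prod_{j=k}^{i-1}|t_j/t_i|^{\Delta_j}=O(\delta),& k<i.\end{cases}\tag{2.5}$$

For a bound index $s$ with $s_k<s<s_{k+1}$, there is an extra factor $|t_i|^{s-s_k}\le\delta$. Therefore

$$w_s|t_i|^{s-s_i}=O(\delta W_i)\qquad\text{for every bound } s.\tag{2.6}$$

Suppose that $E=\max_s|e_s|/w_s$ at the start of a sweep. By Taylor's formula, $x_{n-i}=\sum_{s<N}c_st_i^s+O(|t_i|^N)$. The first update in (2.3) therefore produces, before projection, the error

$$-\sum_{s\ne s_i}e_st_i^{s-s_i}+O(|t_i|^{N-s_i}).$$

At this moment only the indices $s_k$ with $i<k<d$ have been updated. By (2.5) and (2.6),

$$\frac{|e_{s_i}^{\rm new}|}{W_i}\le\sum_{i<k<d}\frac{|e_{s_k}^{\rm new}|}{W_k}+O(1+\delta E).$$

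Downward induction on $i$ gives $|e_{s_i}^{\rm new}|/W_i=O(1+\delta E)$ for all free indices.

For a bound index $s$, the derivative $\partial_sP_s(z)$ is bounded away from zero, and

$$0=P_s(c)=P_s(z)-\sum_{r\le s}\partial_rP_s(z)\,e_r+O\big(\max_{r\le s}e_r^2\big).$$

When $z_s$ is updated, all smaller indices have already been updated. Hence

$$|e_s^{\rm new}|=O\big(\max_{r<s}|e_r^{\rm new}|+\delta|e_s|\big).$$

Since $w_r\le w_s$ for $r<s$, upward induction gives $|e_s^{\rm new}|/w_s=O(1+\delta E)$.

Thus one sweep replaces $E$ by $O(1+\delta E)$. Initially $E\le1/W_0$, so after $T$ sweeps $E=O(1+\delta^T/W_0)$. Finally, $|Z_n(M)-\alpha|=|e_0|\le W_0E$. □

**Theorem 2.3.** *Let $M$ be a model, and let $p_M$ be the positive root of $\sum_{j<d}\Delta_jp^{-j-1}=1$. Suppose that a sequence as in Lemma 2.1 satisfies*

$$|x_{n+1}-\alpha|\le2r_n(M)\quad\text{for all large }n.\tag{2.7}$$

*Then its R-order is at least $\min\{p_M,\,T^{1/(N+1)}\}$. If $M$ fits $f$, then (2.7) holds for the method*

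$$x_{n+1}=\begin{cases}\sigma_n,& n\le N,\\ \text{the point of }H_n\text{ nearest to }Z_n(M),& n>N.\end{cases}\tag{2.8}$$

*Proof.* Put $L_n=-\log|u_n|$. By (2.4) and (2.7),

$$L_{n+1}\ge\min\Big\{\sum_{j<d}\Delta_jL_{n-j},\ TL_{n-N}\Big\}-O(\log n).$$

Let $1<p<\min\{p_M,T^{1/(N+1)}\}$. Choose $\theta<1$ such that $\theta\sum_{j<d}\Delta_jp^{-j-1}\ge1$ and $\theta T\ge p^{N+1}$.

By (2.2), the displayed minimum grows at least linearly in $n$. Hence there is an $n_0>N+1$ such that $L_{n+1}$ is at least $\theta$ times this minimum for all $n\ge n_0$. Choose $c>0$ with $L_j\ge cp^j$ for $n_0-N\le j\le n_0$. Induction gives $L_n\ge cp^n$ for all $n\ge n_0$. Since $|x_n-\alpha|=O(|u_n|)$, the first assertion follows.

For the second, if $n$ is large then $\alpha\in H_n\cap I_n(M)$. Thus $|x_{n+1}-\alpha|\le|Z_n(M)-\alpha|\le r_n(M)$. □

## 3. A New Adaptive Method

Can these orders be reached without knowing which model fits $f$? We run a growing list of models on the same function values and let the data exclude the misleading ones. Automatic selection among acceleration procedures was studied by Delahaye [4]. Our rule also borrows from Gold's identification by enumeration [5] and from Lepskii's comparison of estimates with known error bounds [9].

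Fix a list $M_1,M_2,\dots$ in which every model occurs infinitely often. Fix integers $n_1<n_2<\cdots$ such that $n_\nu$ exceeds the number $N$ of $M_\nu$. These choices do not depend on $f$. Given $x_0$ and $x_1$, step $n\ge1$ evaluates $u_n=f(x_n)$ and proceeds as follows:

$$\begin{cases}K\leftarrow H_n;\\ \text{for each }\nu\text{ with }n_\nu\le n,\text{ in increasing order:}\\ \qquad J_\nu\leftarrow J_\nu\cap I_n(M_\nu);\\ \qquad\text{if }K\cap J_\nu\ne\emptyset,\text{ then }K\leftarrow K\cap J_\nu;\\ x_{n+1}=\text{the midpoint of }K.\end{cases}\tag{3.1}$$

Each $J_\nu$ is initially $\mathbb R$ and is retained between steps. For comparison with (1.1), we call three steps one iteration and put $X_k=x_{3k}$. As in (1.1), one may take $x_1=x_0+\lambda_0f(x_0)$ with $\lambda_0\ne0$.

**Lemma 3.1.** *Let $x_0,x_1$ be as in Lemma 2.1. The sequence generated by (3.1) satisfies (2.7) for every model $M$ that fits $f$.*

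*Proof.* The interval $K$ is always a nonempty subset of $H_n$, so Lemmas 2.1 and 2.2 apply. Call $\nu$ *sound* if $\alpha\in I_n(M_\nu)$ for every $n\ge n_\nu$. By Lemma 2.2, $\alpha\in I_n(M)$ for all large $n$. Since $M$ occurs infinitely often in the list, $M=M_{\nu^*}$ for some sound $\nu^*$.

If $\nu$ is not sound, then $J_\nu$ is eventually contained in a fixed closed interval that excludes $\alpha$. The intervals $H_n$ shrink to $\alpha$, so $J_\nu\cap H_n=\emptyset$ for all large $n$.

Only finitely many indices precede $\nu^*$. Hence, for large $n$, only sound indices change $K$ before $\nu^*$ is reached. At that moment both $K$ and $J_{\nu^*}$ contain $\alpha$, so their intersection is accepted. Later indices can only shrink $K$. Thus both $x_{n+1}$ and $\alpha$ lie in $I_n(M)$. □

We call $f$ *differentially algebraic* if it is analytic near $\alpha$ and satisfies $P(x,f,f',\dots,f^{(r)})\equiv0$ for some $r$ and some nonzero real polynomial $P$. The next lemma rests on a classical argument from differential algebra.

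**Lemma 3.2.** *Every differentially algebraic $f$ has a finite pattern.*

*Proof.* Let $F\subset\mathbb R$ be the field generated by the coefficients of $P$. We work in the field of meromorphic germs at $\alpha$.

Since $x$ is transcendental over $F$, some $f^{(j)}$ is algebraic over $F_1=F(x,f,\dots,f^{(j-1)})$. Put $F_2=F_1(f^{(j)})$. Differentiation maps $F_1$ into $F_2$. Differentiating the minimal equation of $f^{(j)}$ over $F_1$, which is separable, shows that $f^{(j+1)}\in F_2$. Hence $F_2$ is closed under differentiation and contains all derivatives of $f$.

The field $F_2$ is finitely generated over $\mathbb Q$, so it has finite transcendence degree $e$. Any $e+1$ derivatives of $f$ therefore satisfy a nonzero polynomial equation over $\mathbb Q$, and so do their values at $\alpha$.

Let $S$ consist of 0 and those $s\ge1$ for which $f^{(s)}(\alpha)$ is transcendental over $\mathbb Q(\alpha,f'(\alpha),\dots,f^{(s-1)}(\alpha))$. Then $f$ has pattern $S$. The values $f^{(s)}(\alpha)$ with $s\in S\setminus\{0\}$ are algebraically independent, so $|S|\le e+1$. □

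**Theorem 3.3 (Main theorem).** *Let $f$ be real and $C^\infty$ near a simple root $\alpha$, and let $x_0\ne x_1$ be close to $\alpha$ as in Lemma 2.1. Then the method (3.1), with three values of $f$ per iteration, reaches $\alpha$ or converges to it. For every pattern $S$ of $f$, the R-order of $\{X_k\}$ is at least $\rho(S)^3$. In particular, this R-order is*

1. *at least 8 in all cases;*
2. *greater than 8 if $f^{(s)}(\alpha)$ is algebraic over $\mathbb Q(\alpha,f'(\alpha),\dots,f^{(s-1)}(\alpha))$ for at least one $s\ge1$;*
3. *infinite if $f$ is differentially algebraic.*

*Proof.* Repeated differentiation of $g\circ f=\mathrm{id}$ and $f\circ g=\mathrm{id}$ gives

$$\mathbb Q(c_0,\dots,c_s)=\mathbb Q\big(\alpha,f'(\alpha),\dots,f^{(s)}(\alpha)\big)\qquad(s\ge0).\tag{3.2}$$

Thus, for $s\notin S$, the number $c_s$ is algebraic over $\mathbb Q(c_0,\dots,c_{s-1})$. It is a simple root of its minimal polynomial. Clearing denominators, we obtain $P_s\in\mathbb Z[z_0,\dots,z_s]$ with $P_s(c)=0$ and $\partial_sP_s(c)\ne0$.

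Let $1<p<\rho(S)$. If $S$ is infinite, choose $d$ such that $\sum_{j<d}\Delta_jp^{-j-1}>1$, and put $N=s_d$. If $S=\{s_0,\dots,s_{d-1}\}$ is finite, choose an integer $N>s_{d-1}+p^d$. In both cases, choose an integer $T>p^{N+1}$.

The model $M$ with free indices $s_0,\dots,s_{d-1}$ and the polynomials $P_s$ fits $f$, and $p_M>p$. By Lemma 3.1 and Theorem 2.3, the sequence $\{x_n\}$ has R-order at least $p$. Hence $\{X_k\}$ has R-order at least $p^3$. The sequence does not depend on $p$, so we may let $p\to\rho(S)$.

Since $\Delta_j\ge1$, the series in (1.2) is at least $1/(p-1)$, which proves (1). If $S$ is infinite and omits an index, then $\Delta_j\ge2$ for some $j$. The series is then at least $1/(p-1)+p^{-j-1}$, which exceeds 1 for some $p>2$. This proves (2). Statement (3) follows from Lemma 3.2. □

**Remark 3.4.** The gain does not require a rapidly growing amount of arithmetic. Let $\omega$ be any positive, nondecreasing, unbounded function. Choose $n_\nu$ so large that processing $M_1,\dots,M_\nu$ once takes at most $\omega(n_\nu)$ operations. Then step $n$ takes at most $\omega(n)+O(1)$ arithmetic operations and comparisons, and Theorem 3.3 still holds. For example, $O(\log n)$ operations per step suffice, whereas iteration $k$ of (1.1) uses polynomials of degree about $3k$.

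## 4. Examples and Comparisons

The differentially algebraic functions include the algebraic functions, $\exp$, $\log$, and the trigonometric, Bessel and error functions. The class is closed under arithmetic operations and composition, wherever these are defined for analytic germs; see [11]. It therefore contains all five test functions of [12], such as

$$e^{x^3-x}-\cos(x^2-1)+x^3+1\quad(\alpha=-1),\qquad \log(1+x^2)+e^{x^2-3x}\sin x\quad(\alpha=0).$$

The method (3.1) has infinite R-order on each of them. This remains true if their constants are replaced by unknown real numbers, provided the formula stays analytic near a simple root.

For an explicit model, take $f(x)=A+Be^{bx}$ with unknown $A,B,b$, where $AB<0$ and $b\ne0$. Then $c_s=-1/(bsA^s)$ for $s\ge1$. The model with free indices $0,1,2$ and

$$P_s=sz_1z_s-2(s-1)z_2z_{s-1}\qquad(3\le s<N)$$

fits every such $f$, and $p_M^3=p_M^2+p_M+N-2$. With $N=5$ and $T=100$, the method (2.8) has R-order above $9.66$ per three evaluations, with bounded work per step.

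Table 1 compares the theoretical orders. The entries for (3.1) are the lower bounds of Theorem 3.3, with decimals truncated.

**Table 1.** R-order per three evaluations and efficiency index (EI).

| Method | Condition at the simple root | Pattern | R-order | EI |
|---|---|---|---|---|
| Lotfi et al. [10] | $f$ smooth | | 6 | 1.817 |
| Jaiswal [6] | $f$ smooth | | 7 | 1.912 |
| Torkashvand [12], in the limit | $f$ smooth | | 8 | 2 |
| Kogan et al. [7] | $f$ smooth | | 8 | 2 |
| (3.1) | $f\in C^\infty$ | all indices | 8 | 2 |
| (3.1) | $f'''(\alpha)=0$ | omits 3 | 9.49 | 2.117 |
| (3.1) | $f''(\alpha)=0$ | omits 2 | 11.34 | 2.246 |
| (3.1) | $f$ odd about $\alpha$ | $0,1,3,5,\dots$ | 14.07 | $1+\sqrt2$ |
| (3.1) | $f'(\alpha)$ algebraic over $\mathbb Q(\alpha)$ | omits 1 | 17.94 | $(3+\sqrt5)/2$ |
| (3.1) | $f$ differentially algebraic | finite | $\infty$ | $\infty$ |

## 5. Optimality Analysis

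In this section, a *derivative-free method* is any deterministic rule that assigns $x_{n+1}$ to $x_0,\dots,x_n$ and $u_0,\dots,u_n$. Its memory and computation are unrestricted.

A run is *progressive* if $|u_{n+1}|\le|u_n|/n$ for all large $n$. This holds whenever the successive evaluation points converge with Q-order greater than one. By (2.2), it also holds for (3.1) under the hypotheses of Lemma 2.1.

We write $\|h\|_r=\max_{0\le j\le r}\sup_{\mathbb R}|h^{(j)}|$. The technique of perturbing a function while preserving its earlier values comes from Brent, Winograd and Wolfe [2]. Their bound corresponds to the case $m=N$ below.

**Theorem 5.1.** *Let $\rho(S)<\infty$. Fix a derivative-free method, distinct nonzero starting points $x_0,x_1$, an integer $r\ge2$, and $0<\eta\le1/2$. There is a $C^\infty$ function $f=g^{-1}$ on $\mathbb R$, with pattern $S$ and $\|g-\mathrm{id}\|_r\le\eta$, for which the R-order of $\{x_n\}$ is at most $\rho(S)$ provided that either*

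*(a) the run on $f$ is progressive, or*

*(b) $S=\{0,\dots,m-1\}\cup\{N,N+1,\dots\}$ for some $1\le m\le N$.*

*Proof.* **Construction of $f$.** Fix a smooth function $\chi$ that equals 1 near 0 and vanishes outside $(-1,1)$. Let the integers $d(n)\ge r$ tend to infinity so slowly that, for large $n$ and $d=d(n)$,

$$8\,d!\le n,\qquad \|\chi\|_d\le2^n,\qquad 2\sum_{i=0}^d\|v^{s_i}\chi(v)\|_d\le2^n.\tag{5.1}$$

Start with $g_1=\mathrm{id}$, $u_0=x_0$ and $u_1=x_1$. At stage $n\ge1$ we have $g_n(u_j)=x_j$ and $u_j\ne0$ for $j\le n$. These data determine $x_{n+1}$. We choose a smooth, compactly supported $\varphi_n$ such that

$$\varphi_n(u_j)=0\ \ (j\le n),\qquad\varphi_n^{(s)}(0)=0\ \ (s\notin S),\qquad\varphi_n(0)\ne0.\tag{5.2}$$

If $S$ has the form in (b), we use the choice given under Case (b) below. Otherwise we use the choice under Case (a). At any stage where that choice is unavailable, we take $\varphi_n(u)=\chi(u/\min_{j\le n}|u_j|)$.

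Put $h_n=\eta2^{-n}\varphi_n/\|\varphi_n\|_{d(n)}$. Choose $g_{n+1}\in\{g_n,\,g_n+h_n\}$ such that $|x_{n+1}-g_{n+1}(0)|\ge|h_n(0)|/2$, and put $u_{n+1}=g_{n+1}^{-1}(x_{n+1})$. Since $1/2\le g_{n+1}'\le3/2$, we have $|u_{n+1}|\ge|h_n(0)|/3>0$. With $L_n=-\log|u_n|$, this gives

$$L_{n+1}\le-\log|\varphi_n(0)|+\log\|\varphi_n\|_{d(n)}+O(n).\tag{5.3}$$

The $g_n$ converge with all their derivatives to a function $g$. It satisfies $\|g-\mathrm{id}\|_r\le\eta$ and $g(u_j)=x_j$ for every $j$. Hence $\{x_n\}$ is the run of the method on $f=g^{-1}$, and $|x_n-\alpha|\ge|u_n|/2$. For $s\notin S$ we have $c_s\in\{0,1\}$, so $f$ has pattern $S$ by (3.2).

Fix $p>\rho(S)\ge2$. By (1.2), $\theta=\sum_j\Delta_jp^{-j-1}<1$. We shall find $B$ and $n_0$ such that, for all $C>0$ and $n\ge n_0$,

$$L_j\le Cp^j\ \text{ for all } j\le n\quad\Longrightarrow\quad L_{n+1}\le\theta Cp^{n+1}+Bn^2.\tag{5.4}$$

For sufficiently large $C$, induction then gives $L_n\le Cp^n$ for all $n$. The R-order is therefore at most $p$, and letting $p\downarrow\rho(S)$ proves the theorem.

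**Case (a).** Put $d=d(n)$ and $t_j=u_{n-j}$. The following choice is available when $d\le n$ and

$$|t_j|\le\frac{|t_{j+1}|}{4\,d!}\ \ (0\le j<d),\qquad |t_d|=\min_{j\le n-d}|u_j|\le1.$$

By (5.1), a progressive run satisfies these conditions for all large $n$.

Let $D_i$ be the minor of the matrix $(t_j^{s_k})_{0\le j<d,\,0\le k\le d}$ obtained by deleting column $i$. In its expansion, removing an inversion from a permutation increases the modulus of the corresponding term by a factor of at least $4\,d!$. Thus $|D_i|$ lies between $3/4$ and $5/4$ times the modulus of its diagonal term.

By Cramer's rule, there is a polynomial $Q(u)=\sum_{i=0}^db_iu^{s_i}$ with $b_d=1$ that vanishes at $t_0,\dots,t_{d-1}$ and satisfies

$$\tfrac12\prod_{j=i}^{d-1}|t_j|^{\Delta_j}\le|b_i|\le2\prod_{j=i}^{d-1}|t_j|^{\Delta_j}\le2|t_d|^{s_d-s_i}.$$

The function $\varphi_n(u)=\chi(u/t_d)Q(u)$ satisfies (5.2). Substituting $u=t_dv$ and using $s_d\ge d$ and (5.1), we get $\|\varphi_n\|_d\le2^n$ for large $n$. Now (5.3) gives

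$$L_{n+1}\le\sum_{j<d}\Delta_jL_{n-j}+O(n),$$

which implies (5.4).

**Case (b).** Here $\Delta_{m-1}=N-m+1$, and all other $\Delta_j$ equal 1. In the list $u_0,\dots,u_n$, replace every entry of modulus greater than 1 by 1. Arrange the resulting numbers as $t_0,\dots,t_n$ in order of nondecreasing modulus, and put $\ell_j=-\log|t_j|$.

Let $n\ge m$. Let $k$ be the largest index in $\{1,\dots,m-1\}$ with $|t_{k-1}|\le2^{-n}|t_k|$, and put $k=0$ if there is none. Then

$$\ell_j\le\ell_{m-1}+O(n)\qquad(k\le j\le m-1).\tag{5.5}$$

With $\tau=|t_k|$, define

$$G(v)=\prod_{j=k}^n(1-\tau v/t_j),\qquad\Omega(v)=G(v)\prod_{j<k}(v-t_j/\tau).$$

We seek a polynomial $R$ of degree at most $N-1-k$ such that the coefficients of $v^k,v^{k+1},\dots,v^{N-1}$ in $\Omega R$ are $1,0,\dots,0$. This is a square linear system of size $N-k$.

The Taylor coefficients of degree less than $N$ of both $G$ and $1/G$ have modulus at most $(n+1)^N$. If $\Omega$ is replaced by $v^kG$, the system is unit triangular, its inverse has entries $O(n^N)$, and its solution has constant term 1. Restoring $\Omega$ changes the matrix entries by $O(2^{-n}n^N)$. Hence, for $n$ beyond a threshold depending only on $N$, the system has a solution with $R(0)\ge1/2$ and coefficients $O(n^N)$.

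Put

$$Q(u)=\tau^{N-1-k}R(u/\tau)\prod_{j=0}^n(u-t_j),\qquad\varphi_n=\chi Q.$$

The polynomial $Q$ is a constant multiple of $(\Omega R)(u/\tau)$, so it has no terms of degrees $m,\dots,N-1$. Thus (5.2) holds. Its degree is at most $n+N$, and the moduli of its coefficients sum to $O(2^nn^N)$. By (5.1), $\|\varphi_n\|_{d(n)}\le e^{O(n^2)}$. From (5.3) and (5.5) we obtain

$$L_{n+1}\le\sum_{j=0}^n\ell_j+(N-1-k)\ell_k+O(n^2)\le\sum_{\substack{0\le j\le n\\ j\notin[k,m-2]}}\Delta_j\ell_j+\sum_{j=k}^{m-2}2\ell_{m-1}+O(n^2).$$

Assume the hypothesis of (5.4). At most $j$ of the numbers $L_0,\dots,L_n$ exceed $Cp^{n-j}$, so $\ell_j\le Cp^{n-j}$. Since $p\ge2$, we also have $2\ell_{m-1}\le Cp^{n-j}$ for $j\le m-2$. Therefore

$$L_{n+1}\le C\sum_{j\ge0}\Delta_jp^{n-j}+O(n^2),$$

which is (5.4). □

**Remark 5.2.** The functions in Theorem 5.1 have $\Lambda\le2$ and $\mu\le1/4$, so Lemma 2.1 applies whenever $|x_0|,|x_1|\le1/10$. Consequently, for every $S$ with $\rho(S)<\infty$, there is a function with pattern $S$ on which the iterates $X_k$ of (3.1) have R-order exactly $\rho(S)^3$. Case (b) covers the rows of Table 1 whose pattern omits one index. For those patterns, no derivative-free method can guarantee a larger order from the same starting points.

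## 6. Concluding Remarks

We have constructed an adaptive method with memory that uses the same number of evaluations as (1.1). Near a simple root it retains R-order at least 8 for every $C^\infty$ function. On every differentially algebraic function, including all the test functions of [12], its R-order and efficiency index are infinite. This is consistent with the worst-case bound of [2].

The results concern asymptotic order in exact arithmetic. We give no bound on the step at which the acceleration begins, and with an arbitrary list of models that step may be very large. When the family containing $f$ is known, the method (2.8) avoids the list. We have not determined whether Theorem 5.1 holds for non-progressive runs when $S$ is not of the form (b).

## References

[1] D. K. R. Babajee, *On the Kung–Traub conjecture for iterative methods for solving quadratic equations*, Algorithms, 9(1) (2016), Article 1.

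[2] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), 327–341.

[3] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[4] J.-P. Delahaye, *Automatic selection of sequence transformations*, Math. Comp., 37 (1981), 197–204.

[5] E. M. Gold, *Language identification in the limit*, Information and Control, 10 (1967), 447–474.

[6] J. P. Jaiswal, *Two bi-accelerator improved with memory schemes for solving nonlinear equations*, Discrete Dyn. Nat. Soc., 2015 (2015), 1–7.

[7] T. Kogan, L. Sapir, and A. Sapir, *A nonstationary iterative second-order method for solving nonlinear equations*, Appl. Math. Comput., 188 (2007), 75–82.

[8] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM, 21 (1974), 643–651.

[9] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990), 454–466.

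[10] T. Lotfi, F. Soleymani, Z. Noori, A. Kilicman, and F. Khaksar Haghani, *Efficient iterative methods with and without memory possessing high efficiency indices*, Discrete Dyn. Nat. Soc., 2014 (2014), 1–9.

[11] L. A. Rubel, *A survey of transcendentally transcendental functions*, Amer. Math. Monthly, 96 (1989), 777–788.

[12] V. Torkashvand, *A two-step method adaptive with memory with eighth-order for solving nonlinear equations and its dynamic*, Comput. Methods Differ. Equ., 10(4) (2022), 1007–1026.

[13] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.

[14] A. G. Werschulz, *Maximal order for multipoint methods with memory using Hermitian information*, Int. J. Comput. Math., 9 (1981), 223–241.
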